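# AN EXACT CRITERION FOR THE ITERATIVE SOLVABILITY OF GENERAL SYSTEMS OF VARIATIONAL INCLUSIONS IN HILBERT SPACES WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite systems in which maximal monotone operators are coupled by linear relations with fixed real coefficients. They include common solution problems for systems of variational inequalities, mixed equilibrium problems and fixed point problems. Suppose that the Hilbert space is separable and infinite-dimensional, and that the operators vary independently and are accessed through their resolvents. We determine exactly those coefficients for which some iterative method converges to a solution whenever one exists. The criterion consists of finitely many semidefinite feasibility tests. When it holds, an explicit method of Halpern type converges strongly. When it fails, every method fails on some consistent system, even in the sense of weak convergence. For square systems, the criterion is unchanged if the operators have bounded domains.

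**AMS Subject Classification:** 47H05, 47J25, 49J40, 47H09, 03E15.

**Key Words:** general system of variational inclusions, maximal monotone operator, strong convergence, diagonal stability, Borel selection

## 1. Introduction

Throughout, $H$ is a real Hilbert space. For a nonempty closed convex set $C\subset H$, we write $P_C$ for the metric projection and $N_C$ for the normal cone operator. A mapping $J$ is *firmly nonexpansive* if
$$\langle Jx-Jy,x-y\rangle\ge\|Jx-Jy\|^2$$
on its domain. A mapping $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\alpha A$ is firmly nonexpansive.

The general system of variational inequalities of Ceng, Wang and Yao [6] asks for $x,y\in C$ with
$$
\begin{cases}
\langle\lambda Ay+x-y,z-x\rangle\ge0,&\forall z\in C,\\
\langle\mu Bx+y-x,z-y\rangle\ge0,&\forall z\in C.
\end{cases}\tag{1.1}
$$
The case $A=B$ is due to Verma [23]. The mixed equilibrium problem [7] asks for $x\in C$ with
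$$F(x,z)+\varphi(z)\ge\varphi(x),\quad\forall z\in C.\tag{1.2}$$
Imnang [15] considered the points $x$ which solve (1.1) and (1.2) and are fixed by finitely many nonexpansive mappings. Under standard conditions on the data, his iteration converges strongly as soon as one such point exists. Theorems of this form have been proved for many other combinations of problems. It is natural to ask for which combinations such a theorem is possible at all.

To make the question precise, fix real $m\times n$ matrices $K,L$. Their rows act on $w=(w_1,\dots,w_n)\in H^n$ by $K_jw=\sum_lK_{jl}w_l$. Given maximal monotone operators $A_1,\dots,A_m$ on $H$, consider the following problem:
$$\text{Find }w\in H^n\text{ such that }L_jw\in A_j(K_jw),\quad j=1,\dots,m.\tag{1.3}$$
We denote its solution set by $\Omega$, and call it *consistent* if $\Omega\ne\emptyset$. No relation between $m$ and $n$ is assumed.

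If $A_j=N_C$, the $j$th inclusion is a variational inequality.

If $A_j=J^{-1}-I$ with $J:H\to H$ firmly nonexpansive, it is the equation $K_jw=J(K_jw+L_jw)$. This covers inverse-strongly monotone mappings, nonexpansive mappings and the resolvent of (1.2).

If $n=m$, $K=I$ and $L=-M$, then (1.3) is the *square system*
$$0\in A_jx_j+(Mx)_j,\quad j=1,\dots,m.\tag{1.4}$$

Many sufficient conditions for convergence are known. Monotone couplings are handled by partial inverses [22], projective splitting [10] and primal-dual methods [2, 8]. Other approaches use elicitable monotonicity [21], diagonal weights [20], semimonotonicity [1] or small-gain conditions [19]. The negative results known to us concern particular methods [12], the number of evaluations in finite dimensions [14], or the computability of fixed points [18]. They do not exclude the existence of a convergent iteration.

Our answer uses two sets of indices. Put $q_j(w)=\langle K_jw,L_jw\rangle$. Call $i$ *slack* if, for some $r$, there is $a\in(\mathbb R^r)^n$ with
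$$q_j(a)\ge0\ \text{ for all }j,\qquad q_i(a)>0.\tag{1.5}$$
Call $i$ *critical* if, for some $r$, there are $c,d\in(\mathbb R^r)^m$ with
$$L^Tc=K^Td,\qquad\langle c_j,d_j\rangle\ge0\ \text{ for all }j,\qquad(c_i,d_i)\ne(0,0).\tag{1.6}$$
Let $S$ and $D$ be the sets of slack and critical indices. Written in terms of Gram matrices, (1.5) and (1.6) are semidefinite feasibility problems involving only $K$ and $L$.

In this paper we prove that, for separable infinite-dimensional $H$, some resolvent method converges to a solution of every consistent system (1.3) if and only if
$$S\cap D=\emptyset.$$
The answer is the same for weak and strong convergence. For (1.4), it is also the same when the domains are bounded. In particular, there is a two-stage convex minimization problem on bounded sets which always has a solution but admits no weakly convergent method.

Sufficiency holds in every Hilbert space, and also when some operators coincide or have a special form. Necessity is proved for operators that vary independently. We do not claim it when they are tied together, as in Verma's system.

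## 2. Preliminaries

We use standard facts from [4]. The resolvent $J_{\gamma A}=(I+\gamma A)^{-1}$ of a maximal monotone operator is everywhere defined and firmly nonexpansive, and $2J_{\gamma A}-I$ is nonexpansive. Every firmly nonexpansive mapping on $H$ is a resolvent. Moreover,
$$J_{\gamma A^{-1}}y=y-\gamma J_{A/\gamma}(y/\gamma),\qquad(\partial\varphi)^{-1}=\partial\varphi^*.\tag{2.1}$$

A *method* is a deterministic procedure of the following kind. At step $k$ it chooses a query $(j,\gamma,y)$ with $\gamma>0$ and $y\in H$, receives the answer $J_{\gamma A_j}y$, and outputs an iterate. Queries and iterates may be arbitrary functions of $K$, $L$ and the answers already received. No continuity or measurability is required. Procedures with finitely many evaluations per iteration are included, by repeating iterates.

Let $E$ be a Hilbert space. For $a\in\mathbb R^r$, $z\in E$ and $u\in E^r$, put
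$$a\otimes z=(a^1z,\dots,a^rz),\qquad a^*u=\sum_la^lu^l.$$
Convex functions are understood to equal $+\infty$ wherever no value is specified. If $a\ne0$ and $\varphi(a\otimes z)=f(z)$, then $u\in\partial\varphi(a\otimes z)$ exactly when $a^*u\in\partial f(z)$.

**Lemma 2.1.** ([24]) *Let $s_k\ge0$ and $s_{k+1}\le(1-\varepsilon_k)s_k+\varepsilon_kb_k$, where $\varepsilon_k\in(0,1)$, $\sum\varepsilon_k=\infty$ and $\limsup b_k\le0$. Then $s_k\to0$.*

A *tree* is a nonempty set of finite sequences of natural numbers which is closed under taking initial segments. The trees form a compact metrizable subspace $\mathrm{Tr}$ of $\{0,1\}^{\mathbb N^{<\mathbb N}}$.

**Lemma 2.2.** ([16, Theorem 27.1]) *The set of trees with an infinite branch is complete analytic. In particular, it is not Borel.*

A real square matrix is a *P-matrix* if all its principal minors are positive.

**Lemma 2.3.** ([11]) *$Q$ is a P-matrix if and only if every $\xi\ne0$ satisfies $\xi_j(Q\xi)_j>0$ for some $j$.*

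**Lemma 2.4.** *Let $\rho:E\to[0,\infty)$ be of class $C^2$ with $\|\nabla^2\rho\|\le1/4$. Then $\frac12\|z\|^2+e^{-t}\rho(z)$ is convex on $E\times[0,\infty)$.*

*Proof.* Taylor's inequality gives $0\le\rho(z-4\nabla\rho(z))\le\rho(z)-2\|\nabla\rho(z)\|^2$. Hence $2|\tau\langle\nabla\rho,h\rangle|\le\tau^2\rho+\frac12\|h\|^2$. The second derivative in the direction $(h,\tau)$ is therefore
$$\|h\|^2+e^{-t}\big(\nabla^2\rho(h,h)-2\tau\langle\nabla\rho,h\rangle+\tau^2\rho\big)\ge\tfrac14\|h\|^2.\qquad\square$$

## 3. Main Results

Let $R=\{1,\dots,m\}\setminus S$. The subscripts $R$ and $S$ select rows of a matrix, and conditions on an empty index set are void. Define the residuals
$$\Delta_j(w)=K_jw-J_{A_j}(K_jw+L_jw).$$
The $j$th inclusion of (1.3) holds exactly when $\Delta_j(w)=0$. For every $w$,
$$L_jw+\Delta_j(w)\in A_j\big(K_jw-\Delta_j(w)\big).\tag{3.1}$$

The number $q_j(w)$ is a linear function $q_j[G]$ of the Gram matrix $G$ of $w_1,\dots,w_n$. Every positive semidefinite $n\times n$ matrix is the Gram matrix of vectors in $\mathbb R^n$.

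**Lemma 3.1.** (i) *If $G\succeq0$ and $q_j[G]\ge0$ for all $j\in R$, then $q_j[G]=0$ for all $j\in R$.*

(ii) *For each $\delta>0$ there are $\pi_j\ge1$ such that $\sum_{j\in R}\pi_jq_j(w)\le\delta\|w\|^2$ for every $H$ and every $w\in H^n$.*

*Proof.* (i) Adding the Gram matrices supplied by (1.5), we obtain $G_0\succeq0$ with all $q_j[G_0]\ge0$, and with $q_j[G_0]>0$ on $S$. For large $\Lambda$, all the numbers $q_j[G+\Lambda G_0]$ are nonnegative. They vanish for $j\in R$ by the definition of $R$. This proves (i).

(ii) By (i), the compact convex set
$$\{(q_j[G])_{j\in R}:G\succeq0,\ \operatorname{tr}G\le1\}$$
does not meet $\{y\in\mathbb R^R:y\ge0,\ \sum y_j\ge\delta\}$. Choose a linear functional $\pi$ whose maximum on the first set is less than its infimum on the second. Then $\pi\ge0$, and this infimum equals $\delta\min_j\pi_j$. It is positive because the first set contains $0$. Normalize so that $\min_j\pi_j=1$. $\square$

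Next, put
$$V=\{\xi\in\mathbb R^n:K_R\xi=L_R\xi=0\},$$
$$Y=\{(c,d)\in\mathbb R^S\times\mathbb R^S:c\cdot L_S\xi=d\cdot K_S\xi\ \text{ for all }\xi\in V\}.$$
The separation argument in the next proof follows the one used for diagonal stability in [3].

**Lemma 3.2.** *We have $S\cap D=\emptyset$ if and only if there are $\pi_j>0$, $j\in S$, such that*
$$\sum_{j\in S}\pi_jc_jd_j<0\quad\text{for all }(c,d)\in Y\setminus\{0\}.\tag{3.2}$$
*In that case there is a matrix $X\in\mathbb R^{n\times S}$ with*
$$K_RX=L_RX=0,\qquad(K-L)_SX=I,$$
*such that $W=(K+L)_SX$ is a strict contraction of $H^S$ for the norm $|\zeta|^2=\sum_j\pi_j^{-1}\|\zeta_j\|^2$.*

*Proof.* If $(K-L)_R\xi=0$, then $q_j(\xi)=(K_j\xi)^2$ on $R$, so $\xi\in V$ by Lemma 3.1(i). Thus $V=\ker(K-L)_R$. For $(c,d)\in Y$ we can therefore write
$$L_S^Tc-K_S^Td=(K-L)_R^Tf.$$
Setting $c_j=d_j=f_j$ on $R$ extends $(c,d)$ to a pair with $L^Tc=K^Td$ and $c_jd_j\ge0$ on $R$.

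Suppose that $S\cap D=\emptyset$ and $Y\neq\{0\}$. Consider the compact convex hull of the vectors $(c_jd_j)_{j\in S}$, where $(c,d)$ ranges over the unit sphere of $Y$. Suppose that a convex combination $\sum_l\tau_l(c_j^ld_j^l)_j$ were nonnegative. After extending each pair as above, the vectors $(\sqrt{\tau_l}\,c_j^l)_l$ and $(\sqrt{\tau_l}\,d_j^l)_l$ would satisfy (1.6) for some $i\in S$. So the hull misses the nonnegative orthant. Separation gives (3.2) with $\pi\ge0$, and compactness allows us to make all $\pi_j$ positive. If $Y=\{0\}$, any positive weights will do.

Conversely, suppose that (3.2) holds and that $c,d$ satisfy the first two conditions of (1.6). Each of their $r$ coordinates, restricted to $S$, lies in $Y$. Summing (3.2) over the coordinates shows that $c$ and $d$ vanish on $S$.

To construct $X$, put $\|c\|_\pi^2=\sum\pi_jc_j^2$. By (3.2), there is $\theta<1$ with $\|c+d\|_\pi\le\theta\|c-d\|_\pi$ on $Y$. Hence $c-d\mapsto c+d$ is a well-defined linear map on a subspace of $\mathbb R^S$. Extend it by zero on the $\pi$-orthogonal complement, and call the extension $W^T$. Then $W$ has norm at most $\theta$ for the dual norm $|\cdot|$, on $\mathbb R^S$ and hence on $H^S$.

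The equation defining $Y$ can be written as
$$(c-d)\cdot(K+L)_S\xi=(c+d)\cdot(K-L)_S\xi.$$
Thus $Y$ describes all linear equations satisfied by the subspace $\{((K-L)_S\xi,(K+L)_S\xi):\xi\in V\}$. Every pair $(\zeta,W\zeta)$ satisfies these equations, so it lies in that subspace. Choose a preimage $X\zeta\in V$ depending linearly on $\zeta$. $\square$

The following iteration combines Halpern's anchoring [13] with a direction of the kind used in projective splitting [10]. The weights vary with $k$ because Lemma 3.1(ii) can fail for $\delta=0$. The subsequence argument is of a familiar type, compare [17].

**Theorem 3.3.** *Let $H$ be any real Hilbert space, let $S\cap D=\emptyset$, and let $A_1,\dots,A_m$ be maximal monotone with $\Omega\ne\emptyset$. Given $v,w^1\in H^n$ and $\zeta^1\in H^S$, define*
$$
\begin{cases}
y^k=w^k-\sum_{j\in R}\omega_{k,j}(K_j-L_j)^T\Delta_j(w^k),\\
w^{k+1}=\varepsilon_kv+(1-\varepsilon_k)y^k,\\
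\zeta_j^{k+1}=\zeta_j^k-2\Delta_j(w^k+X\zeta^k),\quad j\in S,
\end{cases}\tag{3.3}
$$
*where $\varepsilon_k\in(0,\frac12]$ and $\omega_{k,j}>0$ satisfy:*

(C1) *$\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$;*

(C2) *$\omega_{k,j}\|K-L\|^2\le1$ and $\varepsilon_k/\omega_{k,j}\to0$ for $j\in R$;*

(C3) *$\sum_{j\in R}\omega_{k,j}q_j(w)\le\frac12\varepsilon_k\|w\|^2$ for all $w$.*

*Such parameters can be chosen from $K$ and $L$ alone, and $w^k+X\zeta^k$ converges strongly to a point of $\Omega$. If $S=\emptyset$, then $\Omega$ is closed and convex, and $w^k\to P_\Omega v$.*

*Proof.* We first choose the parameters. For $l=2,3,\dots$, take $\pi^l$ from Lemma 3.1(ii) with $\delta=1/(2l)$. Choose $\theta_l\in(0,1]$ with $\theta_l\pi_j^l\|K-L\|^2\le1$. Use $\omega_{k,j}=\theta_l\pi_j^l$ and $\varepsilon_k=\theta_l/l$ for $\lceil l/\theta_l\rceil$ consecutive steps. This gives (C1)–(C3).

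Let $\Omega_R\supset\Omega$ be the closed set on which $\Delta_j=0$ for all $j\in R$. We show that it is convex. If $w,w'\in\Omega_R$, monotonicity and Lemma 3.1(i) give $q_j(w-w')=0$ on $R$. For $u\in A_jp$, the expression $\langle K_jz-p,L_jz-u\rangle$ is then affine in $z$ on the segment $[w,w']$. It is nonnegative at the endpoints, and hence on the segment. Maximality gives $[w,w']\subset\Omega_R$.

Next, we prove a demi-closedness property:
$$z^k\rightharpoonup z,\quad\Delta_j(z^k)\to0\ \ (j\in R)\quad\Longrightarrow\quad z\in\Omega_R.\tag{3.4}$$
Pass to a subsequence along which the Gram matrices of $z^k-z$ converge to $G$. Monotonicity and (3.1) give, in the limit,
$$\langle K_jz-p,L_jz-u\rangle+q_j[G]\ge0\quad\text{whenever }u\in A_jp,\ j\in R.\tag{3.5}$$
Take for $(p,u)$ the graph point (3.1) at $z^k$, and let $k\to\infty$. We get $2q_j[G]\ge0$ on $R$, so $q_j[G]=0$ there by Lemma 3.1(i). Now (3.5) and maximality prove (3.4).

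Put
$$\bar w=P_{\Omega_R}v,\quad h^k=w^k-\bar w,\quad g^k=w^k-y^k,\quad\sigma_k=\sum_{j\in R}\omega_{k,j}\|\Delta_j(w^k)\|^2.$$
By (3.1) and monotonicity,
$$0\le q_j(h^k)+\langle\Delta_j(w^k),(K_j-L_j)h^k\rangle-\|\Delta_j(w^k)\|^2,\quad j\in R.$$
Hence (C3) gives $\langle g^k,h^k\rangle\ge\sigma_k-\frac12\varepsilon_k\|h^k\|^2$. Also $\|g^k\|^2\le\sigma_k$ by (C2). Therefore
$$\|y^k-\bar w\|^2\le(1+\varepsilon_k)\|h^k\|^2-\sigma_k.\tag{3.6}$$
It follows that $\|h^{k+1}\|\le\varepsilon_k\|v-\bar w\|+(1-\varepsilon_k/2)\|h^k\|$, so $\{w^k\}$ is bounded. Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (3.6), we obtain
$$\|h^{k+1}\|^2\le(1-\varepsilon_k)\|h^k\|^2+\varepsilon_kb_k,\qquad b_k=2\langle v-\bar w,h^{k+1}\rangle-\frac{\sigma_k}{4\varepsilon_k}.$$

Suppose that $b_k\ge\eta>0$ along a subsequence. Then $\sigma_k=O(\varepsilon_k)$ along it. Thus $\Delta_j(w^k)\to0$ on $R$ by (C2), and $w^{k+1}-w^k\to0$. A further subsequence converges weakly to some $z$, and $z\in\Omega_R$ by (3.4). Then $\eta\le2\langle v-\bar w,z-\bar w\rangle\le0$, a contradiction. Lemma 2.1 gives $w^k\to\bar w$.

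Finally, let $\mathcal R=(2J_{A_j}-I)_{j\in S}$. The last line of (3.3) reads $\zeta^{k+1}=\Phi(w^k,\zeta^k)$, where
$$\Phi(w,\zeta)=\mathcal R\big((K+L)_Sw+W\zeta\big)-(K-L)_Sw.$$
This mapping is Lipschitz in $w$ and a strict contraction in $\zeta$, uniformly in $w$. So $\zeta^k$ converges to the fixed point $\bar\zeta$ of $\Phi(\bar w,\cdot)$. At $\bar w+X\bar\zeta$, the residuals indexed by $S$ vanish. Those indexed by $R$ vanish because $K_RX=L_RX=0$. $\square$

For the converse, we encode a tree in a single convex function. The use of infinite branches as an obstruction to selection is classical, see [5, 16].

**Theorem 3.4.** *Let $H$ be separable and infinite-dimensional, and let $i\in S\cap D$. There are normal cone operators $A_j$, $j\ne i$, and subdifferentials $A_i^{\mathcal T}$, $\mathcal T\in\mathrm{Tr}$, with resolvents jointly continuous in $(\mathcal T,y)$, such that the solution sets $\Omega_{\mathcal T}$ of (1.3) have the following properties.*

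(a) *No Borel map $\Psi:\mathrm{Tr}\to H^n$ satisfies $\Psi(\mathcal T)\in\Omega_{\mathcal T}$ whenever $\Omega_{\mathcal T}\ne\emptyset$.*

(b) *Every iterate of every method is a Borel function of $\mathcal T$.*

(c) *For every method there is a tree with $\Omega_{\mathcal T}\ne\emptyset$ for which the iterates do not converge weakly to a point of $\Omega_{\mathcal T}$.*

*Proof.* Take $a,c,d$ as in (1.5) and (1.6), with the same $r$ and with $q_i(a)=1$. We may assume that $c_i\ne0$. Otherwise, interchange $K_i$ and $L_i$, replace $(c_i,d_i)$ by $(-d_i,-c_i)$, and replace $A_i$ by its inverse. By (2.1), this preserves all the assertions.

Let $E=\ell^2(\mathbb N^{<\mathbb N})$, with unit vectors $e_s$, and identify $H$ with $E^r\oplus\mathbb R^r$. For a finite or infinite sequence $s$, put
$$z_s=\sum_{l=1}^{|s|}4^{-l}e_{s|l}.$$
For finite $s$, let $U_s$ be the open ball with centre $z_s$ and radius $\frac12 4^{-|s|}$. If $s'$ properly extends $s$, then $\overline{U_{s'}}\subset U_s$. Distinct balls of level $l$ are at distance at least $(\sqrt2-1)4^{-l}$. Consequently, incomparable sequences have disjoint balls, and the set
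$$Z=\{z_s:s\in\mathbb N^{\mathbb N}\}=\bigcap_l\bigcup_{|s|=l}\overline{U_s}$$
is closed. All its points have norm $\varrho=15^{-1/2}$. A point $z_s\in Z$ lies in $U_{s'}$ exactly when $s'$ is an initial segment of $s$.

For an open ball $U$ with centre $z_0$ and radius $\tau\le1$, put
$$\beta_U(z)=\tau^2\big(1-\|z-z_0\|^2/\tau^2\big)_+^3.$$
This $C^2$ function is positive exactly on $U$. It and its first two derivatives are bounded by $6$.

Write $E\setminus Z$ as a countable union of such balls $O_l$. Choose positive numbers $\eta_l$ and $\eta'_s$, for $l\in\mathbb N$ and $s$ finite, with total sum $1/24$. Let $\partial\mathcal T$ be the set of minimal finite sequences outside $\mathcal T$, and define
$$\rho_{\mathcal T}=\sum_l\eta_l\beta_{O_l}+\sum_{s\in\partial\mathcal T}\eta'_s\beta_{U_s}.\tag{3.7}$$
This function satisfies the hypotheses of Lemma 2.4. Its zeros are exactly the points $z_s$ for which $s$ is an infinite branch of $\mathcal T$.

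For $j\ne i$, let $A_j=N_{C_j}$, where
$$C_j=\{((K_ja)\otimes z,\,tc_j):\|z\|\le\varrho,\ t\ge0\}.$$
Let $A_i^{\mathcal T}=\partial\varphi_{\mathcal T}$, where
$$\varphi_{\mathcal T}((K_ia)\otimes z,\,tc_i)=\tfrac12\|z\|^2+e^{-t}\rho_{\mathcal T}(z),\qquad z\in E,\ t\ge0.$$
Since $K_ia\ne0$ and $c_i\ne0$, this is a proper lower semicontinuous convex function. We claim that
$$\Omega_{\mathcal T}\ne\emptyset\iff\mathcal T\text{ has an infinite branch}.\tag{3.8}$$

Let $s$ be an infinite branch, and put $w_l=(a_l\otimes z_s,0)$. For $j\ne i$, the required inclusion holds because
$$q_j(a)\langle z_s,z-z_s\rangle\le0\quad\text{for }\|z\|\le\varrho.$$
For $j=i$, it holds because $q_i(a)=1$ and both $\rho_{\mathcal T}$ and its gradient vanish at $z_s$.

Conversely, let $w\in\Omega_{\mathcal T}$, and let $w'$ be its component in $(\mathbb R^r)^n$. Then $K_jw'=t_jc_j$ with $t_j\ge0$. By (1.6),
$$\sum_j\langle c_j,L_jw'\rangle=\sum_j\langle d_j,K_jw'\rangle=\sum_jt_j\langle c_j,d_j\rangle\ge0.$$
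For $j\ne i$, we have $C_j+(0,c_j)\subset C_j$, and so $\langle c_j,L_jw'\rangle\le0$. Write $K_iw=((K_ia)\otimes z,t_ic_i)$. Differentiating $\varphi_{\mathcal T}$ in the direction $(0,c_i)$ gives
$$\langle c_i,L_iw'\rangle\le-e^{-t_i}\rho_{\mathcal T}(z).$$
Hence $\rho_{\mathcal T}(z)=0$, which proves (3.8).

For each $s$, the condition $s\in\partial\mathcal T$ defines a closed and open subset of $\mathrm{Tr}$. Thus, as $\mathcal T'\to\mathcal T$, the operators $A_i^{\mathcal T'}$ and $A_i^{\mathcal T}$ differ by a single-valued mapping whose supremum norm $\eta$ tends to zero. Their resolvents with parameter $\gamma$ differ by at most $\gamma\eta$. This proves the joint continuity. It also shows that $\{(\mathcal T,w):w\in\Omega_{\mathcal T}\}$ is closed.

(a) If such a $\Psi$ existed, the set $\{\mathcal T:\Psi(\mathcal T)\in\Omega_{\mathcal T}\}$ would be Borel. By (3.8), this contradicts Lemma 2.2.

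(b) Fix a query to $A_i^{\mathcal T}$, and let $((K_ia)\otimes z,tc_i)$ be its answer. The point $z$ lies in at most one $U_s$ with $s\in\partial\mathcal T$. All other terms of the second sum in (3.7) vanish at $z$ together with their gradients, so deleting them does not change the answer. Hence the answer takes only countably many values as $\mathcal T$ varies. It is also continuous in $\mathcal T$.

By induction, the first $k$ answers received by a method are constant on each member of a countable Borel partition of $\mathrm{Tr}$. The $k$th iterate is constant on the same sets.

(c) By (b), the trees for which the iterates are bounded and converge in every coordinate form a Borel set. The weak limit, extended by zero off this set, is a Borel map because $H$ is separable. Now apply (a). $\square$

**Remark.** Part (a) also excludes procedures which take several successive limits. Randomization does not help either. If $\Psi(\mathcal T,\omega)$ is jointly Borel in $\mathcal T$ and a random seed $\omega\in[0,1]$, then the probability that $\Psi(\mathcal T,\omega)\in\Omega_{\mathcal T}$ is Borel in $\mathcal T$. By (3.8) and Lemma 2.2, it is zero for some consistent system.

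**Corollary 3.5.** *Let $H$ be separable and infinite-dimensional, and let $A_1,\dots,A_m$ range independently over the maximal monotone operators. The following are equivalent:*

(i) *$S\cap D=\emptyset$;*

(ii) *some method converges strongly to a solution of every consistent system (1.3);*

(iii) *some method converges weakly to a solution of every consistent system (1.3) whose operators are subdifferentials.*

*Moreover, $\Omega$ is convex for all choices of the operators if and only if $S=\emptyset$.*

*Proof.* By Theorems 3.3 and 3.4, it remains to find a nonconvex $\Omega$ when $i\in S$. Regard the tuple $a$ in (1.5) as an element of $H^n$. Each set $\{\pm(K_ja,L_ja)\}$ is monotone. For $j=i$, it remains monotone after adding $(e,-e)$ with $e\ne0$ sufficiently small. Take maximal monotone extensions. Then $\pm a\in\Omega$. However, $0\notin\Omega$, since $(0,0)$ is not monotonically related to $(e,-e)$. $\square$

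The last assertion is a Hilbert space counterpart of the theorem on column sufficient matrices in [9].

The construction in Theorem 3.4 uses unbounded domains. For square systems we now remove this feature by a different argument. A matrix $Q$ is *diagonally stable* if $Q\Pi+\Pi Q^T$ is positive definite for some positive diagonal matrix $\Pi$. The empty matrix counts as diagonally stable and has determinant $1$.

**Lemma 3.6.** *For (1.4), the block $M_{RS}$ is zero. Moreover, $S\cap D=\emptyset$ if and only if $M_{SS}$ is diagonally stable.*

*Proof.* Let $i\in S$ and $j\in R$. Take $\xi_i=1$, $\xi_j=-\delta M_{ji}$, and all other coordinates zero. Then $q_l(\xi)=0$ on $R\setminus\{j\}$, while
$$q_j(\xi)=\delta M_{ji}^2(1-\delta M_{jj}).$$
For small $\delta>0$, Lemma 3.1(i) forces $M_{ji}=0$. Hence $V=\{\xi:\xi_R=0\}$ and $Y=\{(c,-M_{SS}^Tc):c\in\mathbb R^S\}$. The assertion follows from Lemma 3.2. $\square$

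For nonzero vectors $c_j\in\mathbb R^r$ indexed by a set $\Gamma$, put
$$M^c_\Gamma=(M_{jl}\langle c_j,c_l\rangle)_{j,l\in\Gamma}.$$

**Lemma 3.7.** *Let $i\in\Gamma$, $\Gamma'=\Gamma\setminus\{i\}$ and $\tau\ge0$. Suppose that $Q=M^c_{\Gamma'}+\tau I$ is a P-matrix. Let $\widetilde Q$ be obtained from $M^c_\Gamma$ by adding $\tau$ to the diagonal entries indexed by $\Gamma'$, and put $\sigma=\det\widetilde Q/\det Q$.*

*For every Hilbert space $E$ and every $\varrho>0$, there are proper lower semicontinuous convex functions $\chi_j$ on $E^r$, $j\ne i$, with bounded domains and with the following property. If $x_i=c_i\otimes\xi$ and $\|\xi\|\le\varrho$, then the inclusions*
$$0\in\partial\chi_j(x_j)+(Mx)_j,\quad j\ne i,$$
*have a unique solution, and it satisfies $c_i^*(Mx)_i=\sigma\xi$.*

*Proof.* For $j\notin\Gamma$, take the indicator of $\{0\}$. For $j\in\Gamma'$, put $\chi_j(c_j\otimes\xi_j)=\frac\tau2\|\xi_j\|^2$ when $\|\xi_j\|\le\Lambda$. The inclusions become
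$$(Q+\operatorname{diag}\nu)(\xi_j)_{j\in\Gamma'}=-(M_{ji}\langle c_j,c_i\rangle\xi)_{j\in\Gamma'},$$
where $\nu_j\ge0$, and $\nu_j=0$ if $\|\xi_j\|<\Lambda$.

The determinant of $Q+\operatorname{diag}\nu$ is a multi-affine polynomial in $\nu$ in which every square-free monomial has a positive coefficient. The cofactors are also multi-affine. By Cramer's rule, the inverse is bounded uniformly over $\nu\ge0$. For large $\Lambda$, the only solution is therefore the one with $\nu=0$. The last assertion is the Schur complement formula. $\square$

**Theorem 3.8.** *Let $H$ be separable and infinite-dimensional. Consider the square systems (1.4) with independently chosen maximal monotone operators having bounded domains. If $M_{SS}$ is diagonally stable, then (3.3) yields strong convergence to a solution of every consistent system. Otherwise, no method converges weakly to a solution of every consistent system.*

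*The negative assertion holds even for subdifferentials if $M$ has the following property:*

(P) *for every nonzero $x\in H^m$ there is $j$ with $x_j\ne0$ and $\langle x_j,(Mx)_j\rangle\ge0$.*

*Proof.* The positive assertion follows from Lemma 3.6 and Theorem 3.3. Suppose that $M_{SS}$ is not diagonally stable and that a weakly convergent method exists.

**Case 1: (P) holds.** By Lemma 3.6 and (1.6), there is a nonzero family $(c_j)_{j\in S}$ with $\langle c_j,(M_{SS}^Tc)_j\rangle\le0$. On its support, the matrix $M^c$ has nonpositive column sums. By Lemma 2.3, applied to the transpose, it is not a P-matrix.

Choose a minimal subset $\Gamma$ of the support with $\det M^c_\Gamma\le0$, and fix $i\in\Gamma$. Apply Lemma 3.7 with $\tau=0$, $E=\mathbb R$ and $\varrho=1$. This gives functions $\chi_j$ on $\mathbb R^r$ and a number $\sigma\le0$. Since $i\in S$, we may also choose $a$ in (1.5), with the same $r$, such that
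$$\kappa_j=-\langle a_j,(Ma)_j\rangle\ge0,\qquad\kappa_i=1.$$

Take disjoint nondegenerate closed intervals $I_1<I_2<\cdots$ in $(0,1)$ which tend to $1$. Choose smooth functions $h_k\ge0$ with pairwise disjoint compact supports in $(0,1)$, each equal to a positive constant on $I_k$. Define on $\ell^2$
$$\rho_+(z)=\sum_{k\text{ even}}h_k(\|z\|^2),\qquad\rho_-(z)=\sum_{k\text{ odd}}h_k(\|z\|^2).$$
After scaling the $h_k$, these functions are $C^2$ with $\|\nabla^2\rho_\pm\|\le1/8$.

The data will depend on a hidden vector $p\in\ell^2$, $\|p\|\le1$, through the continuous convex function
$$\psi_p(z)=\sup_{l\ge1}4^{-l}(z(l)-p(l))^2.$$
Let $\mathbb B$ be the closed ball of radius $2$ about the origin of $\ell^2$. If $a_j\ne0$, put
$$f_j(a_j\otimes z)=\tfrac12\kappa_j\|z\|^2+\psi_p(z),\quad z\in\mathbb B.$$
If $a_j=0$, let $f_j$ be the indicator of $\{0\}$. On $H=(\ell^2)^r\oplus\mathbb R^r$, take $A_j=\partial\varphi_j$, where $\varphi_j(x,x')=f_j(x)+\chi_j(x')$ for $j\ne i$, and
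$$\varphi_i(a_i\otimes z,tc_i)=f_i(a_i\otimes z)-\tfrac12\sigma t^2+e^{-1-t}\rho_+(z)+e^{-1+t}\rho_-(z),\quad|t|\le1.$$
The function $\varphi_i$ is convex: apply Lemma 2.4 to $2\rho_+$ and $2\rho_-$, and average. All domains lie in a ball independent of $p$.

Write $x_j=a_j\otimes z_j$ for the first components of the unknowns. By Lemma 3.7, the system reduces to
$$-a_j^*(Mx)_j\in\kappa_jz_j+\partial\psi_p(z_j)+N_{\mathbb B}(z_j)+\delta_{ij}\big(e^{-1-t}\nabla\rho_+(z_i)+e^{-1+t}\nabla\rho_-(z_i)\big)\tag{3.9}$$
for the indices with $a_j\ne0$, together with
$$e^{-1-t}\rho_+(z_i)-e^{-1+t}\rho_-(z_i)\in N_{[-1,1]}(t).\tag{3.10}$$
If $\|p\|=1$, then $z_j=p$, $t=0$ is a solution. If $\|p\|^2\in I_k$, then $\nabla\rho_\pm(p)=0$, and $z_j=p$, $t=(-1)^k$ is a solution.

Next, we show that every solution has $t=(-1)^k$ when $\|p\|^2\in I_k$. By symmetry, let $k$ be even. Suppose that $\rho_+(z_i)=0$, so that $\nabla\rho_+(z_i)=0$. Put $\tilde x_j=x_j-a_j\otimes p$, and take the inner product of (3.9) with $z_j-p$. Since $\|\nabla\rho_-(z_i)\|\le\frac18\|z_i-p\|$ and $\kappa_i=1$, we obtain
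$$\langle\tilde x_j,(M\tilde x)_j\rangle\le-\psi_p(z_j)<0\quad\text{whenever }\tilde x_j\ne0.$$
By (P), $\tilde x=0$. Then $z_i=p$, which contradicts $\rho_+(p)>0$. Thus $\rho_+(z_i)>0$ and $\rho_-(z_i)=0$, and (3.10) gives $t=1$.

We also need the following fact.

$(*)$ *For each query there is at most one exceptional $p$. For every other $p$ there is $l_0$ such that the answer is the same for all vectors of the unit ball which agree with $p$ in the first $l_0$ coordinates.*

For a query with $a_j=0$, the answer does not depend on $p$. Otherwise, let $a_j\otimes z$ be its first component. If $z=p$, then $\partial\psi_p(z)=\{0\}$. The answer then equals the one obtained by deleting $\psi_p$ from $\varphi_j$, and this determines $p$. If $z\ne p$, choose $l_0$ with $16\cdot4^{-l_0}<\psi_p(z)$. Changing the later coordinates of $p$ does not change $\psi_p$ near $z$, so it does not change the answer. This proves $(*)$.

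We now run the method and construct $p$ at the same time. At each moment finitely many initial coordinates of $p$ are fixed, and the others are provisionally zero. Start with $p=0$ and proceed in phases $k=1,2,\dots$.

Before answering a query in phase $k$, fix the next coordinate so that $\|p\|^2$ lies in the interior of $I_k$ and $p$ is not exceptional. This is possible because the previous value of $\|p\|^2$ is less than $\max I_k$. Answer according to this $p$. Then use $(*)$ to fix enough further zero coordinates to make the answer permanent. For an iterate whose $i$th entry is $(x_i,x_i')$, put $t=\langle c_i,x_i'\rangle/\|c_i\|^2$. End phase $k$ when a new iterate has $(-1)^kt>1/2$.

If phase $k$ never ended, the limiting vector $p$ would satisfy $\|p\|^2\in I_k$, and all answers would be correct for it. Weak convergence to a solution would give $t\to(-1)^k$, so the phase would end after all. Hence every phase ends. The limiting vector then has norm $1$, and defines a consistent system for which all answers are correct. On this system, $t>1/2$ infinitely often and $t<-1/2$ infinitely often. This contradicts weak convergence.

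**Case 2: (P) fails.** There is a nonzero family $c$ of vectors in some $\mathbb R^r$ with $\langle c_j,(Mc)_j\rangle<0$ whenever $c_j\ne0$. On the support of $c$, the matrix $M^c+\epsilon I$ has negative row sums for small $\epsilon>0$, so it is not a P-matrix. Therefore $M^c$ has a negative principal minor. Choose a minimal $\Gamma$ with $\det M^c_\Gamma<0$, and fix $i\in\Gamma$. For small $\tau>0$, Lemma 3.7 applies and gives $\sigma<0$.

The matrix
$$M_0=\begin{pmatrix}0&0\\1&0\end{pmatrix}$$
satisfies (P). Its slack set is $\{2\}$, and the corresponding diagonal entry is zero. Case 1 therefore supplies a family of operators $A^0=A_1^0\times A_2^0$ on a space $E=H_0^2$, with domains in a fixed ball of radius $\varrho$, on which every method fails for $M_0$.

Identify $H$ with $E^r$. Take $A_j=\partial\chi_j$ from Lemma 3.7 for $j\ne i$, and put
$$A_i(c_i\otimes\xi)=\{u:c_i^*u\in|\sigma|(A^0+M_0+I)\xi\},$$
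with empty values off $c_i\otimes E$. Since $M_0+I$ is monotone, $A_i$ is maximal monotone with bounded domain. Since $M_0$ is triangular, each resolvent of $A_i$ can be evaluated with one resolvent of $A_1^0$ and one of $A_2^0$. By Lemma 3.7, the system (1.4) is equivalent to $0\in(A^0+M_0)\xi$. A weakly convergent method for $M$ would thus give one for this family, a contradiction. $\square$

## 4. Applications

We give three applications. The first shows how the common solution problem of [15] fits into (1.3). Under the hypotheses of [15, Lemma 2.1], the solutions of (1.2) are the fixed points of a firmly nonexpansive resolvent $J_0:H\to H$.

**Theorem 4.1.** *Let $A,B:H\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, with $0<\lambda<2\alpha$ and $0<\mu<2\beta$. Let $T_1,\dots,T_N:C\to C$ be nonexpansive. Let $\Omega_0$ be the set of first components of solutions of (1.1) which are fixed by $J_0,T_1,\dots,T_N$, and suppose that $\Omega_0\ne\emptyset$. This problem is a system (1.3) with $S=\emptyset$. With anchor $(v,0,0,0)$, the first component of (3.3) converges strongly to $P_{\Omega_0}v$.*

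*Proof.* Put $\lambda'=\lambda/\alpha$ and $\mu'=\mu/\beta$. Use the unknown $w=(x,h,f,g)$, where $y=x+h$, $f=\alpha Ay$ and $g=\beta Bx$. Then (1.1) becomes
$$h-\lambda'f\in N_C(x),\qquad-h-\mu'g\in N_C(x+h),$$
$$x+h-f\in((\alpha A)^{-1}-I)f,\qquad x-g\in((\beta B)^{-1}-I)g.$$
The remaining conditions are $0\in(J^{-1}-I)x$ for $J=J_0$ and $J=(I+T_lP_C)/2$. Their forms $q_j$ vanish identically. For the first four,
$$q_1+q_2+\lambda'q_3+\mu'q_4=-\Big(1-\frac{\lambda'+\mu'}4\Big)\|h\|^2-\lambda'\Big\|f-\frac h2\Big\|^2-\mu'\Big\|g+\frac h2\Big\|^2.$$
If all $q_j\ge0$, then $h=f=g=0$, and all $q_j$ vanish. Hence $S=\emptyset$, and two solutions can differ only in $x$. Apply Theorem 3.3. $\square$

In the next theorem, sufficiency is classical and the new part is necessity.

**Theorem 4.2.** *Let $H$ be separable and infinite-dimensional, let $\theta_0\in\mathbb R$, and let $\theta_1,\dots,\theta_m$ be nonzero real numbers. Consider the equation*
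$$\theta_0x+\theta_1T_1x+\dots+\theta_mT_mx=0$$
*with arbitrary nonexpansive $T_j:H\to H$. Some method using values of the $T_j$ converges weakly to a solution whenever one exists if and only if $|\theta_0|\ge\sum_{j\geq1}|\theta_j|$. In particular, there is no such method for the coincidence problem $T_1x=T_2x$.*

*Proof.* Parametrize the tuples $(x,y_1,\dots,y_m)$ with $\theta_0x+\sum\theta_jy_j=0$ by $w$. Put
$$K_jw=\tfrac12(x+y_j),\qquad L_jw=\tfrac12(x-y_j),\qquad J_{A_j}=\tfrac12(I+T_j).$$
Then (1.3) says that $y_j=T_jx$, and $4q_j=\|x\|^2-\|y_j\|^2$. Let $\kappa=\theta_0/\sum_{j\geq1}|\theta_j|$. If $|\kappa|\ge1$, the triangle inequality gives $S=\emptyset$, and Theorem 3.3 applies.

If $|\kappa|<1$, the choice $x=1$, $y_j=-\kappa\operatorname{sgn}\theta_j$ shows that every index is slack. The choice
$$c_j=-\theta_j+\kappa|\theta_j|,\qquad d_j=-\theta_j-\kappa|\theta_j|$$
shows that every index is critical. On the family of Theorem 3.4, the weak limit $x$ of a method is Borel in $\mathcal T$. By joint continuity, so are the vectors $y_j=T_jx$. A successful method would therefore contradict Theorem 3.4(a). $\square$

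**Theorem 4.3.** *Let $H$ be separable and infinite-dimensional, and fix $\alpha,\beta\ge0$. For proper lower semicontinuous convex functions $\varphi_1,\varphi_2$ with bounded domains, consider the problem*
$$x_1\in\operatorname{argmin}\big(\varphi_1+\tfrac\alpha2\|\cdot\|^2\big),\qquad x_2\in\operatorname{argmin}\big(\varphi_2+\langle x_1,\cdot\rangle+\tfrac\beta2\|\cdot\|^2\big).$$
*It always has a solution. If $\alpha+\beta>0$, then (3.3) yields strong convergence to one. If $\alpha=\beta=0$, no method using the proximal mappings of $\varphi_1,\varphi_2$ converges weakly to a solution for all such functions.*

*Proof.* Existence follows by applying weak compactness twice. The problem is (1.4) with
$$M=\begin{pmatrix}\alpha&0\\1&\beta\end{pmatrix},\qquad q_1=-\alpha\|x_1\|^2,\qquad q_2=-\langle x_1,x_2\rangle-\beta\|x_2\|^2.$$
If $\alpha>0$, then $S=\emptyset$. If $\alpha=0$, then $S=\{2\}$ and $M_{SS}=(\beta)$. Property (P) holds in both cases, so Theorem 3.8 gives the result. $\square$
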